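\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Deriving the Inflated Kolmogorov--Smirnov Limit via Pointwise Moment Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a simulation is driven by empirical input distributions, the empirical distribution function of its outputs carries both data noise and Monte Carlo noise. Chen, Lam and Liu showed that the associated Kolmogorov--Smirnov statistic converges to the uniform norm of a Brownian bridge plus an independent Gaussian process, and that this limit has a density. We give a short, elementary proof of their theorem under the same assumptions. By monotonicity, the statistic is determined up to a vanishing error by about $n^{2/3}$ points, where $n$ is the data size. At each point the estimation error is close to a sum of independent terms except with probability $O(1/n)$, so a union bound removes all the dependence. The proof needs no U-process theory, strong approximation or Skorohod topology. Beyond basic facts on weak convergence, it uses only the multivariate central limit theorem and Kolmogorov's tightness criterion.
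\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} input uncertainty, Kolmogorov--Smirnov statistic, confidence band, V-statistic, discretization}

\section{Introduction}\label{sec:intro}

The input distributions of a simulation model are usually estimated from finitely many observations. The resulting error does not disappear when more runs are made, and valid inference has to include it alongside the Monte Carlo error. For a single real-valued performance measure this problem is well developed. See \citet{CH97} for the delta method and the bootstrap, \citet{LQ22} for subsampling, and \citet{BLS22} for a survey.

\citet{CLL24} took the whole output distribution function as the target. Their main result (their Theorem 1) identifies the limit of the Kolmogorov--Smirnov (KS) statistic under both kinds of noise, and yields an asymptotically exact confidence band. Their proof, the only one we know of, establishes joint convergence of the two noises in a product of Skorohod spaces over the real line. The data noise is a multi-sample V-process. They linearize it using \citet{LQ22}, and obtain its tightness from a graph coloring and a modulus of continuity bound of \citet{S76}. The Monte Carlo noise is treated through conditional characteristic functions and the strong approximation of \citet{KMT75}. Since the supremum is discontinuous on their space, they then compare the output with an auxiliary one of bounded support. Absolute continuity of the limit is quoted from \citet{L83}. One might shorten this route by appealing to functional limit theorems for U-processes \citep{S83,AG93}, but that moves the tightness argument into a citation.

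This paper gives a proof in which tightness of the V-process is neither proved nor used. We discretize the statistic \emph{before} splitting it into its two noises. The dependence among the runs then has to be examined only at one point at a time, where a second moment and a fourth moment suffice. What is left consists of sums of independent bounded variables, and their polygonal interpolations converge in $C[0,1]$, where the supremum is continuous. Absolute continuity follows by varying the midpoint of the Brownian bridge. We use no result of \citet{CLL24}, and we do not need Donsker's theorem either.

The individual devices have precedents. The closest is in \citet[Lemma 3.4 of the arXiv version]{W12}, who bounds the degenerate part of a one-sample empirical U-process of order two by combining monotonicity with second and fourth moments on a grid of about $n^{5/8}$ quantiles; see also \citet{DGS20}. Here the grid is applied to the total error, so that no remainder needs to be controlled between grid points, and it also serves to decouple the Monte Carlo noise from the data. Our second moment bound is a version of the projection and index counting of \citet{H48}. Representing resampled values through independent uniforms is standard in bootstrap theory \citep{BF81}, as is the treatment of empirical distribution functions through polygons and fourth moments \citep{B68}. At a fixed point, the two-term limit parallels that for incomplete U-statistics \citep{J84}. Finally, results on densities of Gaussian suprema go back at least to \citet{Y68}, and varying a single Gaussian coordinate is a simple case of the stratification method described in \citet{DLS98}. Our contribution is to arrange these devices into a short proof of the full theorem.

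Section \ref{sec:setting} describes the estimation problem. Section \ref{sec:method} explains the idea and states the theorem. Section \ref{sec:tech} presents the four lemmas behind it, and Section \ref{sec:concl} concludes. Appendix \ref{app:weak} records the textbook criterion that we cite, and Appendix \ref{app:proofs} contains the proofs.

\medskip
\noindent\textbf{Notations.} We write $I(\cdot)$ for an indicator, $\|Z\|_p=(\E|Z|^p)^{1/p}$ for a random variable $Z$, and $\|f\|_\infty=\max_u|f(u)|$ for $f\in C[0,1]$. The arrow $\Rightarrow$ means weak convergence in $C[0,1]$ or $C[0,1]^2$. Distribution functions are extended to $\overline{\R}=[-\infty,\infty]$ by the values $0$ and $1$. The letter $C$ stands for finite constants that may change from line to line, and that depend neither on $n$ nor on the points at which processes are evaluated.

\section{From Input Data to the Output Distribution}\label{sec:setting}

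A model has $m$ unknown input distributions $\underline P=(P_1,\ldots,P_m)$. We observe independent data $X_{i,j}\sim P_i$ for $1\le i\le m$ and $1\le j\le n_i$, and set $n=\sum_i n_i/m$. Let $\underline{\hat P}=(\hat P_1,\ldots,\hat P_m)$ be the empirical distributions of these samples. Running the model $R$ times under $\underline{\hat P}$ produces real outputs $Y_1,\ldots,Y_R$ that are i.i.d.\ given the data.

Writing $Q(t,\cdot)$ for the output distribution function under given inputs, we have three functions to compare:
\[
Q(t)=Q(t,\underline P),\qquad Q_n(t)=Q(t,\underline{\hat P}),\qquad \hat Q_n(t)=\frac1R\sum_{r=1}^R I(Y_r\le t).
\]
The first is the target, the second is the conditional distribution function of the $Y_r$, and the third is the estimator. The data noise is $Q_n-Q$ and the Monte Carlo noise is $\hat Q_n-Q_n$. To build a band around $\hat Q_n$, one needs the limiting law of $\sup_{t\in\R}|W_n(t)|$, where
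\[
W_n(t)=\sqrt R\,\bigl(\hat Q_n(t)-Q(t)\bigr).
\]
This supremum is a random variable because $W_n$ is right-continuous.

\section{Methodology to Derive the Limit}\label{sec:method}

Section \ref{sec:idea} outlines the argument informally, and Section \ref{sec:main} gives the assumptions and the precise statement.

\subsection{Main Idea on Discretization}\label{sec:idea}

Cut the line into $K$ intervals of equal probability under $Q$. Since $\hat Q_n$ and $Q$ are monotone, restricting $\sup_t|W_n(t)|$ to the cut points changes it by at most $\sqrt R/K$. At any one point, we will see that $W_n(t)$ is within $\varepsilon$ of a sum of independent terms, except with probability $O(1/n)$. Making this replacement at all cut points therefore fails with probability $O(K/n)$. When $R$ is of order $n$, both errors vanish as soon as
\[
\sqrt n\ll K\ll n .
\]
We take $K=\lfloor n^{2/3}\rfloor$.

\subsection{Main Limit Theorem}\label{sec:main}

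The assumptions are those of \citet{CLL24}. Limits are taken along an arbitrary sequence of sizes $(n_1,\ldots,n_m,R)$ with $n\to\infty$, and the subscript $n$ refers to a term of this sequence.

\begin{assumption}[Comparable sample sizes]\label{a:data}
For each $i$, $n_i/n\to\beta_i>0$.
\end{assumption}

\begin{assumption}[Comparable simulation effort]\label{a:runs}
$\gamma_n:=\sqrt{R/n}\to\gamma\in(0,\infty)$.
\end{assumption}

\begin{assumption}[Finite horizon and continuous output]\label{a:model}
A run returns $h(\xi)$, where $h$ is a measurable real function and the vector $\xi$ has independent coordinates, a fixed number $T_i$ of which are drawn from the $i$-th input distribution. The true output distribution function $Q$ is continuous.
\end{assumption}

Let $T=\sum_iT_i$, and let $i(a)$ be the input that feeds coordinate $a$. From now on $\xi=(\xi_1,\ldots,\xi_T)$ is drawn under the true inputs, so that $\xi_a\sim P_{i(a)}$. Put
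\[
F_a(t,x)=\Prob\bigl(h(\xi_1,\ldots,\xi_{a-1},x,\xi_{a+1},\ldots,\xi_T)\le t\bigr).
\]
This is a distribution function in $t$, and $\E F_a(t,\xi_a)=Q(t)$. The influence function of the $i$-th input is the coefficient of $\varepsilon$ in $Q(t,\underline P)$ when $P_i$ is replaced by $P_i+\varepsilon(\delta_x-P_i)$, with $\delta_x$ the point mass at $x$. Expanding the product measure gives
\[
IF_i(t,x)=\sum_{a:\,i(a)=i}\bigl(F_a(t,x)-Q(t)\bigr).
\]

\begin{theorem}[\citealp{CLL24}]\label{thm:main}
Under Assumptions \ref{a:data}--\ref{a:model},
\[
\sup_{t\in\R}\bigl|\sqrt R\,(\hat Q_n(t)-Q(t))\bigr|\ \overset{d}{\longrightarrow}\ \sup_{t\in\R}\bigl|\gamma\G(t)+BB(Q(t))\bigr|.
\]
Here $BB$ is a standard Brownian bridge on $[0,1]$, and $\G$ is a centered Gaussian process on $\R$, independent of $BB$, whose paths are almost surely bounded and continuous and whose covariance is
\begin{equation}\label{eq:cov}
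\Cov(\G(t),\G(s))=\sum_{i=1}^m\frac1{\beta_i}\Cov\bigl(IF_i(t,X_{i,1}),IF_i(s,X_{i,1})\bigr).
\end{equation}
The limit has a density with respect to Lebesgue measure on $[0,\infty)$.
\end{theorem}

\begin{corollary}[\citealp{CLL24}]\label{cor:band}
Under the same assumptions, let $0<\alpha<1$ and let $q$ be the $(1-\alpha)$-quantile of this limit. The band $\hat Q_n\pm q/\sqrt R$ contains the whole function $Q$ with probability tending to $1-\alpha$.
\end{corollary}

\section{Technical Developments for the Limit Theorem}\label{sec:tech}

Assumptions \ref{a:data}--\ref{a:model} are in force from here on. In particular, the ratios $n_i/n$ and $R/n$ are bounded away from $0$ and $\infty$. Section \ref{sec:point} works at fixed points, and Section \ref{sec:grid} passes to the limit.

\subsection{Pointwise Approximation by Independent Sums}\label{sec:point}

Let $U_1,\ldots,U_R$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. Given the data, the variables $\inf\{t:Q_n(t)\ge U_r\}$ are i.i.d.\ with distribution function $Q_n$. Theorem \ref{thm:main} concerns laws only, so we may take these variables to be the outputs. Then $Y_r\le t$ if and only if $U_r\le Q_n(t)$. For $t\in\overline\R$ and $u\in[0,1]$, define
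\[
G_n(t)=\sum_{i=1}^m\frac{\sqrt n}{n_i}\sum_{j=1}^{n_i}IF_i(t,X_{i,j}),\qquad
B_n(u)=\frac1{\sqrt R}\sum_{r=1}^R\bigl(I(U_r\le u)-u\bigr).
\]
These two processes are independent, and each vanishes at both ends of its domain. Since $\sqrt R\,(\hat Q_n(t)-Q_n(t))=B_n(Q_n(t))$, we have the identity
\begin{equation}\label{eq:decomp}
W_n(t)=\gamma_nG_n(t)+B_n(Q(t))+\gamma_n\Delta^I_n(t)+\Delta^S_n(t),
\end{equation}
with the input and simulation remainders
\[
\Delta^I_n(t)=\sqrt n\,(Q_n(t)-Q(t))-G_n(t),\qquad
\Delta^S_n(t)=B_n(Q_n(t))-B_n(Q(t)).
\]
The first lemma bounds the increments of the two leading terms.

\begin{lemma}\label{lem:incr}
For all $s,t\in\overline\R$ and $u,v\in[0,1]$,
\begin{align*}
\|G_n(t)-G_n(s)\|_4&\le C\bigl(|Q(t)-Q(s)|+1/n\bigr)^{1/2},\\
\|B_n(u)-B_n(v)\|_4&\le C\bigl(|u-v|+1/n\bigr)^{1/2}.
\end{align*}
\end{lemma}

The second bounds the remainders. It is the only step that deals with the reuse of observations within and across runs.

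\begin{lemma}\label{lem:rem}
For every $t\in\overline\R$, $\ \E[\Delta^I_n(t)^2]\le C/n$ and $\E[\Delta^S_n(t)^4]\le C/n$.
\end{lemma}

\subsection{Convergence on the Grid and Density of the Limit}\label{sec:grid}

Let $K=\lfloor n^{2/3}\rfloor$. Being continuous, $Q$ maps $\overline\R$ onto $[0,1]$, so we can choose
\[
-\infty=t_0<t_1<\cdots<t_K=\infty\qquad\text{with}\qquad Q(t_k)=k/K.
\]
For a function $f$ on $\overline\R$, let $\Pi_n f\in C[0,1]$ be the polygon that equals $f(t_k)$ at $k/K$ and is linear between these points. The map $\Pi_n$ is linear, and $\|\Pi_nf\|_\infty=\max_k|f(t_k)|$. Lemma \ref{lem:incr} gives convergence of the polygons of the leading terms.

\begin{lemma}\label{lem:poly}
We have $(\Pi_nG_n,\ \Pi_n(B_n\circ Q))\Rightarrow(H,BB)$, where $BB$ is a standard Brownian bridge, $H$ is independent of $BB$ with $H(0)=H(1)=0$, and $\G:=H\circ Q$ is a centered Gaussian process with covariance \eqref{eq:cov}.
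\end{lemma}

The density in Theorem \ref{thm:main} comes from the bridge alone.

\begin{lemma}\label{lem:dens}
Let $Z$ be a random element of $C[0,1]$ with $Z(0)=Z(1)=0$, independent of a standard Brownian bridge $BB$. Then the law of $\|Z+BB\|_\infty$ is absolutely continuous.
\end{lemma}

Theorem \ref{thm:main} follows by evaluating \eqref{eq:decomp} on the grid, discarding the remainders by Lemma \ref{lem:rem}, and applying Lemmas \ref{lem:poly} and \ref{lem:dens}.

\section{Conclusion and Discussion}\label{sec:concl}

We have proved the limit theorem of \citet{CLL24} in full, including the path regularity of $\G$, its independence from the bridge, and the absolute continuity of the limit. The function $h$ is only assumed measurable, and $Q$ may have flat stretches and unbounded support. The simplification rests on the gap between the roughly $\sqrt n$ points needed to resolve a monotone function and the roughly $n$ points that the moment bounds can accommodate.

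We have not addressed the subsampling estimator of the covariance \eqref{eq:cov}, which is a separate part of their work. Our constants also depend on $T$, so models with a growing or infinite horizon would need new versions of Lemmas \ref{lem:incr} and \ref{lem:rem}.

\appendix

\section{Weak Convergence on $C[0,1]$}\label{app:weak}

We use the following form of Kolmogorov's criterion; see \citet[Theorems 6.1, 8.1 and 12.3]{B68}.

\begin{theorem}\label{thm:kolm}
Let $V_n$ be random elements of $C[0,1]$ such that $V_n(0)=0$ and
\begin{equation}\label{eq:kolm}
\|V_n(u)-V_n(v)\|_4\le C|u-v|^{1/2}\qquad\text{for all $n$ and all $u,v\in[0,1]$.}
\end{equation}
If all finite-dimensional distributions of $V_n$ converge, then $V_n\Rightarrow V$ for a random element $V$ of $C[0,1]$ that has the limiting finite-dimensional distributions.
\end{theorem}

Since $C[0,1]$ is separable, two independent weakly convergent sequences in it converge jointly, with independent limits \citep[Theorem 3.2]{B68}.

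\section{Proofs}\label{app:proofs}

We prove the lemmas first and then deduce the theorem.

\subsection{Proofs of Results in Section \ref{sec:tech}}

\begin{proof}[Proof of Lemma \ref{lem:incr}]
Let $\eta_1,\ldots,\eta_N$ be i.i.d.\ in $[0,1]$ with mean $p$. Then $\E(\eta_1-p)^4\le\E(\eta_1-p)^2\le p$, and expanding the fourth power gives
\[
\E\Bigl(\frac1{\sqrt N}\sum_{j=1}^N(\eta_j-p)\Bigr)^4\le 3p^2+\frac pN\le3\Bigl(p+\frac1N\Bigr)^2.
\]
For $B_n$ and $v<u$, apply this to $\eta_r=I(v<U_r\le u)$. For $G_n$ and $s<t$, apply it for each coordinate $a$ to $\eta_j=F_a(t,X_{i(a),j})-F_a(s,X_{i(a),j})$, which has mean $Q(t)-Q(s)$. Then add the $T$ terms by Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rem}]
Fix $t$ and set
\[
g(x_1,\ldots,x_T)=I\bigl(h(x_1,\ldots,x_T)\le t\bigr)-Q(t)-\sum_{a=1}^T\bigl(F_a(t,x_a)-Q(t)\bigr).
\]
Then $|g|\le T+1$, and $\E[g(\xi)\mid\xi_a]=0$ for every $a$. In particular $\E g(\xi)=0$.

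Draw two input vectors $\xi',\xi''$ under $\underline{\hat P}$. That is, each of their $2T$ coordinates independently picks a \emph{label} $(i,j)$ and takes the value $X_{i,j}$, where $i$ is the input feeding that coordinate and $j$ is uniform on $\{1,\ldots,n_i\}$, independently of the data. Given the data, $g(\xi')$ and $g(\xi'')$ are independent with common mean $\Delta^I_n(t)/\sqrt n$. Hence
\[
\E[\Delta^I_n(t)^2]=n\,\E[g(\xi')g(\xi'')].
\]
Now condition on the labels instead, and say that a pair of the $2T$ coordinates \emph{collides} if its two labels agree. If at most one pair collides, then $g(\xi')g(\xi'')$ has conditional mean zero. There are two cases.
\begin{itemize}
\item If $\xi'$ and $\xi''$ share no label, they are independent. At least one of them has no repeated label, and so has the law of $\xi$. Use $\E g(\xi)=0$.
\item Otherwise both have the law of $\xi$, and they share exactly one observation, given which they are independent. Use $\E[g(\xi)\mid\xi_a]=0$.
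\end{itemize}
Let $n_*=\min_in_i$. A given pair collides with probability at most $1/n_*$. Two distinct pairs both collide with probability at most $1/n_*^2$, because the second pair has a coordinate outside the first, whose label can be drawn last. There are at most $(2T)^4$ choices of two pairs, so
\[
\E[\Delta^I_n(t)^2]\le n\,(T+1)^2(2T)^4/n_*^2\le C/n.
\]

This bound and Lemma \ref{lem:incr} with $s=-\infty$ give
\[
\sqrt n\,\|Q_n(t)-Q(t)\|_2\le\|G_n(t)\|_4+\|\Delta^I_n(t)\|_2\le C.
\]
Since $B_n$ is independent of the data, we may apply Lemma \ref{lem:incr} conditionally on the data, with $u=Q_n(t)$ and $v=Q(t)$. This yields
\[
\E[\Delta^S_n(t)^4]\le C\,\E\bigl[(|Q_n(t)-Q(t)|+1/n)^2\bigr]\le C/n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
Let $Z_n$ be either $G_n$ or $B_n\circ Q$, and let $V_n=\Pi_nZ_n$, so that $V_n(0)=V_n(1)=0$. We check the hypotheses of Theorem \ref{thm:kolm}.

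If $u,v$ are distinct multiples of $1/K$, then $|u-v|\ge1/K\ge1/n$, and \eqref{eq:kolm} follows from Lemma \ref{lem:incr}. If $u,v$ lie in one cell $[(k-1)/K,k/K]$, linearity then gives
\[
\|V_n(u)-V_n(v)\|_4\le K|u-v|\cdot CK^{-1/2}\le C|u-v|^{1/2}.
\]
Any other interval splits into at most three intervals of these two kinds. So \eqref{eq:kolm} holds for all $u,v$.

By the multivariate central limit theorem, applied to each independent sample, the finite-dimensional distributions of $Z_n$ have centered Gaussian limits. The limiting covariance is \eqref{eq:cov} for $G_n$, and $\min\{Q(s),Q(t)\}-Q(s)Q(t)$ for $B_n\circ Q$. For any $t\in\overline\R$, the value $V_n(Q(t))$ is a convex combination of two values $Z_n(t_k)$ with $|Q(t_k)-Q(t)|\le1/K$. Thus Lemma \ref{lem:incr} gives
\[
\|V_n(Q(t))-Z_n(t)\|_4\le CK^{-1/2}\to0,
\]
and $V_n\circ Q$ has the same finite-dimensional limits as $Z_n$. Because $Q$ maps $\overline\R$ onto $[0,1]$, all finite-dimensional distributions of $V_n$ converge.

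Theorem \ref{thm:kolm} now provides the two limits. The first, $H$, vanishes at $0$ and $1$, and $H\circ Q$ is centered Gaussian with covariance \eqref{eq:cov}. The second is centered Gaussian with covariance $\min\{u,v\}-uv$, so it is a standard Brownian bridge. Since $G_n$ and $B_n$ are independent, the convergence is joint and the limits are independent.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dens}]
The variable $\zeta=2BB(1/2)$ is standard normal, and
\[
c(u):=\Cov(BB(u),\zeta)=\min\{u,1-u\}.
\]
The process $BB-\zeta c$ is jointly Gaussian with $\zeta$ and uncorrelated with it. Hence $Z+BB=f+\zeta c$, where $f$ is independent of $\zeta$ and $f(0)=f(1)=0$. By Fubini's theorem, it suffices to fix such an $f\in C[0,1]$ and a Lebesgue-null Borel set $A$, and to show that $\{z\in\R:\|f+zc\|_\infty\in A\}$ is null.

For each integer $l\ge2$ and each sign, let
\[
\varphi_l^\pm(z)=\max_{1/l\le u\le1-1/l}\ \pm\bigl(f(u)+zc(u)\bigr).
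\]
On this range $c\ge1/l$. So increasing $z$ by $d>0$ raises $\varphi_l^+$, and lowers $\varphi_l^-$, by at least $d/l$. Each $\varphi_l^\pm$ therefore has a Lipschitz inverse, and $(\varphi_l^\pm)^{-1}(A)$ is null. The function $|f+zc|$ vanishes at $0$ and $1$, so it attains its maximum at some point of $(0,1)$. Thus $\|f+zc\|_\infty=\varphi_l^\pm(z)$ for some $l$ and some sign, and the set in question lies in a countable union of null sets.
\end{proof}

\subsection{Proofs of Results in Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t_{k-1}\le t\le t_k$, monotonicity of $\hat Q_n$ and $Q$ gives
\[
W_n(t_{k-1})-\sqrt R/K\le W_n(t)\le W_n(t_k)+\sqrt R/K.
\]
Together with $W_n(\pm\infty)=0$, this shows that
\begin{equation}\label{eq:grid}
0\le\sup_{t\in\R}|W_n(t)|-\max_{0\le k\le K}|W_n(t_k)|\le\sqrt R/K\to0.
\end{equation}
By Lemma \ref{lem:rem},
\begin{equation}\label{eq:union}
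\E\Bigl[\max_k\Delta^I_n(t_k)^2\Bigr]+\E\Bigl[\max_k\Delta^S_n(t_k)^4\Bigr]\le\frac{C(K+1)}n\to0.
\end{equation}
Combining \eqref{eq:decomp}, \eqref{eq:grid} and \eqref{eq:union}, we obtain
\[
\sup_{t\in\R}|W_n(t)|=\bigl\|\gamma_n\Pi_nG_n+\Pi_n(B_n\circ Q)\bigr\|_\infty+o_p(1).
\]
By Lemma \ref{lem:poly}, the continuous mapping theorem and Slutsky's theorem, the right-hand side converges in distribution to
\[
\|\gamma H+BB\|_\infty=\sup_{t\in\R}|\gamma\G(t)+BB(Q(t))|.
\]
The equality holds because $Q(\R)\supset(0,1)$ and $\gamma H+BB$ is continuous. The process $\G=H\circ Q$ is bounded and continuous since $H\in C[0,1]$ and $Q$ is continuous. Its law and its independence from $BB$ are given by Lemma \ref{lem:poly}. Lemma \ref{lem:dens} with $Z=\gamma H$ shows that the limit has a density.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
The band contains $Q$ exactly when $\sup_t|W_n(t)|\le q$. By Theorem \ref{thm:main}, the limiting distribution function of this supremum is continuous. It therefore equals $1-\alpha$ at $q$, and the coverage probability converges to that value.
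\end{proof}

\end{document}
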